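# Which Scalarizations Can Be Solved Efficiently? A Complexity Classification for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify scalarizing functions by the complexity of the single-objective problems they generate. The results hold for every fixed number $p\ge2$ of objectives and every decomposition into minimization and maximization objectives. A scalarizing function that is not quasiconcave is NP-hard to optimize even over the unconstrained binary cube. A smooth scalarizing function is NP-hard to optimize over network flows unless all of its level sets are hyperplanes. Both conditions are tight. We also determine the approximability of every scalarizing function over totally unimodular programs: the best polynomial-time guarantee is its quasiconcave envelope, and weighted sums achieve it up to a factor $1+\varepsilon$. The matching lower bound assumes the hardness of balanced separators, which follows from the Small-Set Expansion Hypothesis and, by recent preprints, from $\mathsf P\ne\mathsf{NP}$ alone.

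The classification answers a question of Helfrich, Herzel, Ruzika, and Thielen. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time solvable scalarization yields a constant approximation quality if an objective is maximized, and none improves on the weighted sum if all objectives are minimized.

**Keywords:** Multiobjective Optimization, Scalarizations, Approximation, Computational Complexity, Quasiconcavity

## 1 Introduction

A multiobjective optimization problem asks for the best compromises between several conflicting objectives. There may be exponentially many of them. One therefore often settles for an *approximation set*, which contains, for each feasible solution, a solution that is at least as good in every objective up to a given factor.

The usual tool for finding such sets is a *scalarization*: a family of functions, each of which merges the objectives into a single one. A useful scalarization needs two properties. Its optimal solutions must represent the possible compromises well, and they must be computable. The weighted sum scalarization has the second property whenever linear optimization over the feasible set is easy. It has the first only in part: its approximation quality is $p$ for $p$ minimization objectives and unbounded once an objective is maximized.

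Helfrich et al. (2023) developed a general theory of the first property. They showed that every quality attainable for minimization is attainable for every other type of problem by a transformed scalarization. The transformed functions are nonlinear, and the authors expected them to be hard to optimize. They asked whether some scalarization for problems with maximization objectives has both a guaranteed quality and solvable single-objective problems.

This leads to several *basic questions* about the second property. Which scalarizing functions can be optimized in polynomial time over the simplest feasible sets? Which can be optimized whenever linear programming solves the weighted sums? How well can the remaining ones be approximated? We answer these questions in terms of the shape of the level sets.

### 1.1 Related Work

Herzel et al. (2021) survey the approximation of multiobjective problems. Papadimitriou and Yannakakis (2000) give approximation schemes for several problems, including shortest paths and spanning trees. Glaßer et al. (2010) and Bazgan et al. (2022) derive quality $p+\varepsilon$ for minimization from weighted sums and show that this fails for maximization. Diakonikolas and Yannakakis (2008) use weighted sums to approximate the convex hull of the image.

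Optimizing a nonlinear function of a few linear objectives is also a subject in its own right. Onn and Rothblum (2004) maximize convex functions over cubes and matroids by enumerating extreme points. Goyal and Ravi (2013) and Mittal and Schulz (2013) give approximation schemes for classes of quasiconcave functions. Berstein et al. (2008) obtain constant factors for ray-concave functions, which include norms. The lower bounds in this literature concern particular functions over general polytopes (Pardalos and Vavasis 1991; Matsui 1996), or functions and feasible sets given by oracles (Lee et al. 2008). They do not exclude a cleverly designed tractable scalarization.

Our flow construction uses the networks of Zadeh (1973). Disser and Skutella (2019) combine two such networks to encode Partition in the run of a flow algorithm. The underlying polytope is a Klee–Minty cube, whose large planar shadows are studied by Gärtner et al. (2013).

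Our approximation bounds use layered graphs of the kind proposed by Bazzi and Norouzi-Fard (2015). Jansen and Ohnesorge (2027) construct such graphs for scheduling from the hardness of sparsest cut (OpenAI 2026; Bonnet 2026). For two maximization objectives, the absence of constant-factor approximation sets for closure problems already follows from the conditional hardness of balanced biclique (Manurangsi 2017).

### 1.2 Our Contribution

Table 1 summarizes the classification. A function is *flat* if its level sets are hyperplanes. It is *curved* if some level set has nonzero curvature at a point near which the function is smooth. The quasiconcave envelope of $s$ is denoted by $\hat s$.

| Function $s$ | Exact: binary cube, spanning trees | Exact: totally unimodular programs | Approximate: totally unimodular programs |
|---|---|---|---|
| flat | polynomial | polynomial | exact |
| quasiconcave and curved | polynomial | NP-hard (Thm. 4.4) | fully polynomial scheme |
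| not quasiconcave | NP-hard (Thm. 4.1) | NP-hard (Thm. 4.1) | threshold $\hat s$ (Thm. 5.4) |

*Table 1: The algorithms assume that values of $s$ can be compared in polynomial time. Theorem 5.4 uses Assumption 5.1.*

The algorithms in Section 3 use known techniques. Our main contribution is the three matching lower bounds. Each applies to *every fixed function* of its class and assumes nothing about the computability of that function. Theorem 5.4 rests on a stronger fact: in polynomial time, the image of a closure problem cannot be distinguished from its convex hull (Theorem 5.3). Section 6 uses the classification to answer the question of Helfrich et al. in the negative.

## 2 Preliminaries

We work in the framework of Helfrich et al. (2023). Fix $p\ge2$ and a partition $\Pi=(\mathrm{MIN},\mathrm{MAX})$ of $\{1,\dots,p\}$. Define $d\in\mathbb R^p$ by $d_i=1$ for $i\in\mathrm{MIN}$ and $d_i=-1$ for $i\in\mathrm{MAX}$.

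Let $\mathbb R^p_>$ be the open positive orthant. We write $y\leqq_\Pi y'$ if $d_iy_i\le d_iy'_i$ for all $i$, and $y<_\Pi y'$ if all these inequalities are strict. For $\lambda>0$, set
$$\lambda\odot y:=(\lambda^{d_1}y_1,\dots,\lambda^{d_p}y_p).$$
We denote the unit vectors by $e^i$ and the all-ones vector by $\mathbf 1$.

An *instance* $(X,f)$ consists of a feasible set $X$ and a map $f\colon X\to\mathbb R^p_>$ with compact image. A set $P\subseteq X$ is an *$\alpha$-approximation set* if, for each $x'\in X$, some $x\in P$ satisfies $f(x)\leqq_\Pi\alpha\odot f(x')$.

**Definition 2.1.** A *scalarizing function* is a continuous function $s\colon\mathbb R^p_>\to\mathbb R$ such that $y<_\Pi y'$ implies $s(y)<s(y')$. To *optimize* $s$ means to find a minimizer of $s\circ f$ on $X$. A *scalarization* $S$ is a set of scalarizing functions. A solution is *$S$-supported* if it is optimal for some $s\in S$.

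By continuity, every scalarizing function is *monotone*: $y\leqq_\Pi y'$ implies $s(y)\le s(y')$. The weighted sums are $s_w(y)=\sum_i d_iw_iy_i$. We call $s$ *comparable* if $s(y)\le s(y')$ can be decided in polynomial time for rational $y,y'$.

In all computational problems, $f$ is affine with rational coefficients.

**Definition 2.2.** In a *totally unimodular program*, $X$ is the set of integer points of a nonempty polytope $\{x:Ax\le b\}$, where $A$ is totally unimodular and $b$ is integral. We use three special cases.

- In the *unconstrained problem*, $X=\{0,1\}^n$.
- In the *flow problem*, $X$ consists of the integral flows in a network with integral capacities and supplies.
- In the *closure problem*, $X$ consists of the incidence vectors of the *closed* node sets of a digraph, that is, the sets that no arc leaves.

Weighted sums can be optimized in polynomial time in all these problems. NP-hardness refers to polynomial-time Turing reductions whose oracle returns an arbitrary optimal solution.

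**Definition 2.3.** A scalarizing function $s$ is

- *quasiconcave* if every set $\{y:s(y)\ge c\}$ is convex;
- *flat* if, for each $y$, there is a vector $w\ne0$ such that $s(y')-s(y)$ has the same sign as $w^\top(y'-y)$ for all $y'$;
- *curved* if there is a point $y$ near which $s$ is of class $C^3$, with $\nabla s(y)\ne0$ and $v^\top\nabla^2s(y)v\ne0$ for some $v\perp\nabla s(y)$.

The *quasiconcave envelope* of $s$ is
$$\hat s(y):=\sup\Big\{\min_{q\in Q}s(q)\;\Big|\;Q\subseteq\mathbb R^p_>\text{ finite},\ y\in\operatorname{conv}Q\Big\}\in\mathbb R\cup\{\infty\}.$$

Flat functions are quasiconcave. Moreover, $\hat s\ge s$, and $\hat s=s$ if and only if $s$ is quasiconcave.

**Lemma 2.4.** *Let $s$ be a scalarizing function.*

1. *The envelope $\hat s$ is monotone.*
2. *If $s$ is of class $C^3$ with nowhere vanishing gradient, then $s$ is flat or curved.*

*Proof.* 1. Let $y\leqq_\Pi y'$ and $y\in\operatorname{conv}Q$. Multiply the $i$-th coordinate of each point of $Q$ by $y'_i/y_i$. The new points have $y'$ in their convex hull, and their values under $s$ have not decreased.

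2. Suppose that $s$ is not curved. Each level set is then locally the graph of a function with zero Hessian, so it is locally a piece of a hyperplane. Fix $y$, let $w=\nabla s(y)$, and let $H=\{y'\in\mathbb R^p_>:w^\top y'=w^\top y\}$. Consider the points of $H$ near which $H$ coincides with the level set through $y$. They form a nonempty, open and closed subset of the connected set $H$. Hence $s$ is constant on $H$.

Monotonicity gives $d_iw_i\ge0$ for all $i$. For any $y'$, the function $\lambda\mapsto w^\top(\lambda\odot y')$ is therefore strictly increasing. Its range is $\mathbb R$, $(0,\infty)$, or $(-\infty,0)$, depending only on $w$, so it contains $w^\top y$. Thus the curve $\lambda\mapsto\lambda\odot y'$ meets $H$. Since $s$ also increases strictly along this curve, $s(y')-s(y)$ has the sign of $w^\top(y'-y)$. ∎

Scalarizing functions may be negative, so approximation ratios are not always meaningful. We use a more general notion.

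**Definition 2.5.** Let $g\colon\mathbb R^p_>\to\mathbb R\cup\{\infty\}$ be monotone. An algorithm has *guarantee $g$ for $s$* if it always returns a nonempty set $P\subseteq X$ with
$$\min_{x\in P}s(f(x))\le g(f(x'))\qquad\text{for all }x'\in X.$$
An *approximation scheme* achieves the guarantee $y\mapsto s((1+\varepsilon)\odot y)$ in polynomial time for each fixed $\varepsilon>0$.

For positive $s$, an algorithm with approximation ratio $\sigma$ has guarantee $\sigma s$. If $s$ is comparable, $P$ can be replaced by its best element.

## 3 Tractable Scalarizing Functions

This section proves the positive entries of Table 1. The first uses the method of Onn and Rothblum (2004).

**Proposition 3.1.** *Every comparable quasiconcave scalarizing function can be optimized in polynomial time in the unconstrained problem and over the spanning trees of a graph.*

*Proof.* By quasiconcavity, some vertex of $\operatorname{conv}f(X)$ is optimal. Write $f(x)=c^0+\sum_jx_jc^j$. The greedy minimizer of $w^\top f$ depends only on the signs of the numbers $w^\top c^j$ and $w^\top(c^j-c^k)$. These signs define a hyperplane arrangement in the fixed dimension $p$, whose open cells can be enumerated in polynomial time. Choosing one $w$ from each cell yields all vertices. ∎

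**Proposition 3.2.** *Every comparable flat scalarizing function can be optimized in polynomial time over totally unimodular programs.*

*Proof.* We prove the following by induction on $k=0,\dots,p$. If $Q$ is a nonempty rational polytope, given by inequalities, on which $f$ is positive and $f_{k+1},\dots,f_p$ are constant, then $s\circ f$ can be minimized over $Q$ in polynomial time. For $k=0$, every point is optimal.

For $k\ge1$ and $t$ in the interval $f_k(Q)$, let
$$G(t):=\min\{s(f(x)):x\in Q,\ f_k(x)=t\}.$$
By induction, we can find a point attaining $G(t)$ for rational $t$, and hence compare values of $G$. If $s(y)<s(y')$, flatness gives $s<s(y')$ on the open segment between $y$ and $y'$. The function $G$ inherits this property.

We apply ternary search. Let $t_1<t_2$ divide the current interval into thirds. If $G(t_1)\le G(t_2)$, discard the part to the right of $t_2$. Otherwise, discard the part to the left of $t_1$. By the property above, no minimizer is discarded unless $t_1$ or $t_2$ is itself a minimizer.

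Since $s$ is quasiconcave, a vertex of $Q$ is optimal. Hence $G$ has a rational minimizer with denominator at most some computable $D$ of polynomial encoding length. After polynomially many steps, the interval is shorter than $D^{-2}$ and contains at most one such number. If there is one, we find it by continued fractions and evaluate $G$ there too. The best point encountered is optimal. The recursion has constant depth, so the running time is polynomial.

Finally, apply the claim with $k=p$ to $\{x:Ax\le b\}$. Write the resulting point as a convex combination of vertices, which is possible in polynomial time (Schrijver 1986, Chapter 14). These vertices are integral, and by quasiconcavity the best of them is optimal. ∎

The next result adapts the convex approximations of Diakonikolas and Yannakakis (2008) to arbitrary decompositions.

**Proposition 3.3.** *For totally unimodular programs and rational $0<\varepsilon\le1$, there is an algorithm that only optimizes weighted sums and has guarantee $y\mapsto\hat s((1+\varepsilon)\odot y)$ for all scalarizing functions $s$ simultaneously. Its running time is polynomial in the input length and $1/\varepsilon$.*

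*Proof.* Choose $R$ of polynomial encoding length with $f(X)\subseteq[1/R,R]^p$. Set $\theta=1+\varepsilon/3$ and $\tau=\varepsilon/(18pR^2)$. Let $P$ contain one optimal solution for each weight vector whose entries are integer powers of $\theta$ in $[\tau/\theta,\theta]$.

Let $y\in f(X)$. We claim that some $z\in\operatorname{conv}f(P)$ satisfies $z\leqq_\Pi\theta^2\odot y$. Otherwise, a separating hyperplane gives $w\ge0$ with $\max_iw_i=1$ and
$$s_w(\theta^2\odot y)<s_w(f(x))\qquad\text{for all }x\in P.$$
We have $s_w(\theta^2\odot y)-s_w(\theta\odot y)\ge\varepsilon/(6R)$. Raising all weights below $\tau$ to $\tau$ changes $s_w(f(x))-s_w(\theta\odot y)$ by at most $3p\tau R=\varepsilon/(6R)$. We thus obtain $w\in[\tau,1]^p$ with $s_w(\theta\odot y)<s_w(f(x))$ for all $x\in P$.

Round $w_i$ to a power $w'_i$ of $\theta$, upward for $i\in\mathrm{MIN}$ and downward for $i\in\mathrm{MAX}$. The solution $x\in P$ chosen for $w'$ satisfies
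$$s_w(f(x))\le s_{w'}(f(x))\le s_{w'}(y)\le s_w(\theta\odot y),$$
a contradiction. This proves the claim. Since $\theta^2\le1+\varepsilon$, Lemma 2.4 gives
$$\min_{x\in P}s(f(x))\le\hat s(z)\le\hat s((1+\varepsilon)\odot y).\qquad∎$$

## 4 Conditions for Exact Solvability

We now show that the conditions of Propositions 3.1 and 3.2 are necessary. Both reductions start from the NP-complete Subset Sum problem: given positive integers $a_1,\dots,a_n,B$, decide whether $a^\top x=B$ for some $x\in\{0,1\}^n$.

### 4.1 Functions That Are Not Quasiconcave

A violation of quasiconcavity is visible at one fixed scale. Subset Sum requires information at an exponentially small scale, where we know nothing about $s$ beyond monotonicity. The reduction therefore first uses the optimization oracle to explore $s$. It searches for a line on which exactly one point of a fine grid lies in a given sublevel set.

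**Theorem 4.1.** *If a scalarizing function $s$ is not quasiconcave, then optimizing $s$ is NP-hard in the unconstrained problem.*

*Proof.* **Step 1: Constants.** There are points $y^1,y^2$ such that $s$ is smaller somewhere between them than at both of them. By continuity, we may take them rational. Set
$$y(t,u):=y^1+t(y^2-y^1)+ud,\qquad c^*:=\min_{0\le t\le1}s(y(t,0)).$$
The value $s(y(t,u))$ is strictly increasing in $u$. Choose rational $r,\gamma>0$ so small that $y(t,u)\in\mathbb R^p_>$ on $[0,1]\times[-r,2r]$, and that $s(y(t,-r))>c^*$ for $t\in[0,\gamma]\cup[1-\gamma,1]$. We also have $s(y(t,r))>c^*$ for all $t\in[0,1]$.

By compactness, all these values are at least some $c^{**}>c^*$. Fix a dyadic rational $t_0\in(0,1)$ with $c:=s(y(t_0,0))<c^{**}$. Define
$$\varphi(t):=\max\{u\in[-r,2r]:s(y(t,u))\le c\},$$
where $\max\emptyset=-\infty$. Then $\varphi(t_0)=0$, $\varphi<r$, and $\varphi=-\infty$ outside $(\gamma,1-\gamma)$. The rational data $y^1,y^2,r,\gamma,t_0$ depend only on $s$.

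Given a Subset Sum instance, let $N$ be the least power of two such that $N\ge(B+\sum_ja_j)/\gamma$ and $Nt_0\in\mathbb Z$. Let $T=\{0,1/N,\dots,(N-1)/N\}$. For $\sigma\in[0,r/4]$, set
$$\psi_\sigma(t):=\varphi(t)-\sigma(t-t_0),\qquad M(\sigma):=\max_{t\in T}\psi_\sigma(t)\in[0,5r/4).$$
Finally, let $\rho=r/(16N)$ and $\eta=\rho/(48N)$.

**Step 2: A test.** Let $T'\subseteq T$ be the image of a binary cube under an affine map $t(x)$. The set $T$ itself has this form. For rational $\sigma\in[0,r/4]$ and $\tau\in[-r/2,3r/2]$, the procedure $\mathrm{Test}(T',\sigma,\tau)$ calls the oracle on the instance
$$f(x)=y\big(t(x),\ \tau+\sigma(t(x)-t_0)\big).$$
The second argument lies in $[-r,2r]$, so the instance is valid. Let $x$ be the answer. A second call, on an instance with one variable, chooses between $f(x)$ and $y(t_0,0)$. The test returns $t(x)$ if $f(x)$ is chosen, and fails otherwise. However ties are broken, the following hold:

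- (i) Any returned value $t$ satisfies $\psi_\sigma(t)\ge\tau$.
- (ii) The test succeeds if $\psi_\sigma(t)>\tau$ for some $t\in T'$.

In particular, $\mathrm{Test}(T,\sigma,\tau)$ succeeds for $\tau=-r/4$ and fails for $\tau=3r/2$. Bisection between a successful and a failed value yields, with $O(\log N)$ tests, a number $\tau_\sigma\ge-r/4$ and a point $t_\sigma\in T$ with
$$\tau_\sigma\le\psi_\sigma(t_\sigma)\le M(\sigma)\le\tau_\sigma+\eta.\tag{1}$$
We compute $t_\sigma$ at most once for each $\sigma$.

**Step 3: Isolating a grid point.** Assign to an interval $[\sigma^-,\sigma^+]$ the signed difference $t_{\sigma^-}-t_{\sigma^+}$. For $[0,r/4]$, it is at most $1$. The differences of the two halves of an interval add up to that of the whole. Passing $\log_2(4N)$ times to the half with the smaller difference gives
$$\sigma^+-\sigma^-=\rho,\qquad t_{\sigma^-}-t_{\sigma^+}\le\frac1{4N}.$$

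Let $\sigma$ be the midpoint of this interval, and suppose that $t\in T$ satisfies $\psi_\sigma(t)\ge M(\sigma)-2\eta$. Together with (1), this gives
$$\psi_\sigma(t)\ge\psi_\sigma(t_{\sigma^\pm})-2\eta,\qquad\psi_{\sigma^\pm}(t_{\sigma^\pm})\ge\psi_{\sigma^\pm}(t)-\eta.$$
All terms are finite. When we add the inequalities, the values of $\varphi$ cancel, leaving $(\sigma^\pm-\sigma)(t-t_{\sigma^\pm})\ge-3\eta$. Since $6\eta/\rho=1/(8N)$,
$$t_{\sigma^+}-\frac1{8N}\le t\le t_{\sigma^-}+\frac1{8N}.$$
This interval has length at most $1/(2N)$. Hence $t_\sigma$ is the *only* point of $T$ with $\psi_\sigma(t)\ge M(\sigma)-2\eta$.

**Step 4: The decision.** Since $t_\sigma\in(\gamma,1-\gamma)$, the set
$$T':=\{t_\sigma+(a^\top x-B)/N:x\in\{0,1\}^n\}$$
is contained in $T$. Run $\mathrm{Test}(T',\sigma,\tau_\sigma-\eta)$. If $t_\sigma\in T'$, it succeeds by (ii) and (1). Conversely, a returned value $t$ satisfies $\psi_\sigma(t)\ge\tau_\sigma-\eta\ge M(\sigma)-2\eta$, so $t=t_\sigma$. The test therefore succeeds exactly when $a^\top x=B$ has a solution. All numbers used have polynomial encoding length. ∎

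The theorem carries over to shortest paths, spanning trees, and flows, even with nonnegative edge values. Let $f(x)=c^0+\sum_jx_jc^j$, and split $c^j=c^j_+-c^j_-$ into its positive and negative parts. Form a chain of $n$ pairs of parallel edges, where the $j$-th pair has values $c^j_+$ and $c^j_-$. Append one edge of value $c^0-\sum_jc^j_-$, which is positive because it is the componentwise minimum of $f$. The end-to-end paths are exactly the spanning trees, and their values are the vectors $f(x)$. With Proposition 3.1, we obtain:

**Corollary 4.2.** *Suppose that $\mathsf P\ne\mathsf{NP}$. A comparable scalarizing function can be optimized in polynomial time in the unconstrained problem if and only if it is quasiconcave. The same holds for spanning trees.*

### 4.2 Curved Functions

For a quasiconcave function, the difficulty must lie among the vertices of $\operatorname{conv}f(X)$. We construct a flow problem whose image lies above a parabola and touches it exactly when a Subset Sum instance is solvable.

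**Lemma 4.3.** *Given a Subset Sum instance, one can construct in polynomial time a feasible flow network, an integer $R\ge2$, and affine functions $t,u$ of the flow with the following properties.*

1. *For every integral flow, $t$ and $u$ are integers in $[0,R]$, and $u\ge2t^2$.*
2. *Some integral flow has $u=2t^2$ if and only if the instance is solvable.*

*Proof.* Let $b_1,\dots,b_n$ be positive even integers whose partial sums $U_k=b_1+\dots+b_k$ satisfy $U_k\ge2U_{k-1}$. Define a network with nodes $k^+,k^-$ for $k=0,\dots,n$, source $n^+$, and sink $n^-$. For each $k\ge1$, there are arcs from $k^+$ to both nodes of level $k-1$, and from both nodes of level $k-1$ to $k^-$. These four arcs have capacity $U_k/2$.

Let $v_k$ be the flow from $k^+$ into level $k-1$, and set $v_0=0$. By conservation, $v_k$ is also the flow from level $k-1$ into $k^-$. Suppose that the arcs $((k-1)^+,k^-)$ and $(k^+,(k-1)^-)$ carry $\xi$ and $\xi'$. Then the other two arcs carry $v_{k-1}+\xi$ and $v_{k-1}+\xi'$, and $v_k=v_{k-1}+\xi+\xi'$. Consequently, integral flows realize exactly the integer vectors with
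$$v_{k-1}\le v_k\le U_k-v_{k-1}\qquad(k=1,\dots,n).$$
Telescoping gives
$$\sum_{k=1}^nU_k(v_k-v_{k-1})-v_n^2=\sum_{k=1}^n(v_k-v_{k-1})(U_k-v_k-v_{k-1})\ge0.\tag{2}$$

The expression vanishes exactly when $v_k\in\{v_{k-1},U_k-v_{k-1}\}$ for all $k$. Both choices are always feasible, since $v_{k-1}\le U_{k-1}\le U_k/2$. Moreover, $U_k-v_{k-1}=b_k+(U_{k-1}-v_{k-1})$. By induction, the values of $v_n$ for which (2) can vanish are exactly the subset sums of $b_1,\dots,b_n$.

After doubling, we may assume that $a_1,\dots,a_n,B$ are even. Let $K=2(B+\sum_ka_k)$. Build one network for $b_k=3^kK$ and a second, primed network for $b'_k=3^kK+a_k$. Both sequences satisfy the growth condition. Identify the primed sink with the unprimed source, and give this node demand $B$. Give the primed source supply $B$, and add an arc of capacity $U_n$ from the unprimed sink to the primed source.

The two networks are now coupled only by $v'_n=v_n+B$. This is feasible with $v_n=0$. Set $t=v_n$ and
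$$u=\sum_kU_k(v_k-v_{k-1})+\sum_kU'_k(v'_k-v'_{k-1})-2Bt-B^2.$$
Then $u-2t^2$ is the sum of the expressions (2) for the two networks. This proves Property 1 with $R=2(U'_n)^2$.

Equality $u=2t^2$ is attainable exactly when $b'^\top x'=b^\top x+B$ for some binary vectors $x,x'$. This equation reads
$$K\sum_k3^k(x'_k-x_k)=B-a^\top x'.$$
The right-hand side has absolute value less than $K$, so both sides must vanish. Conversely, if $a^\top x'=B$, we can take $x=x'$. ∎

**Theorem 4.4.** *If a scalarizing function $s$ is curved, then optimizing $s$ is NP-hard in the flow problem.*

*Proof.* By Theorem 4.1 and the remark after it, we may assume that $s$ is quasiconcave. Near the point from Definition 2.3, monotonicity and $\nabla s\ne0$ give $\nabla s^\top d>0$. For $y^0$ near this point and $e\in\mathbb R^p$, the implicit function theorem yields a $C^3$ function $\varphi$ near $0$ with $\varphi(0)=0$ and
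$$s(y^0+\tau e+\varphi(\tau)d)=s(y^0).$$
With $v=e+\varphi'(0)d$, which is orthogonal to $\nabla s(y^0)$, we have
$$\varphi''(0)=-\frac{v^\top\nabla^2s(y^0)v}{\nabla s(y^0)^\top d}.$$
This expression is continuous in $(y^0,e)$ and nonzero for some pair. We can therefore fix a rational pair for which it is nonzero. For small $\tau$ and $\zeta$, the difference $s(y^0+\tau e+\zeta d)-s(y^0)$ has the sign of $\zeta-\varphi(\tau)$. Quasiconcavity thus makes $\varphi$ convex, so $\kappa_0:=\varphi''(0)/4>0$.

Take the network and the number $R$ from Lemma 4.3. Let $h=1/(cR^3)$ for a sufficiently large integer constant $c$. All constants in $O(\cdot)$ below depend only on $s,y^0,e$.

Flow instances with two parallel arcs let the oracle choose between two given points. By bisection, we can therefore compute rational numbers $\varphi_1,\varphi_2$ within $h^3$ of $\varphi(h),\varphi(2h)$. Set
$$\kappa=(\varphi_2-2\varphi_1)/4,\qquad\lambda=\varphi_1-2\kappa.$$
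Taylor's theorem gives $\kappa=\kappa_0h^2+O(h^3)$ and $\lambda=\varphi'(0)h+O(h^3)$. For large $c$, it follows that $\kappa>0$ and
$$|\varphi(ht)-\lambda t-2\kappa t^2|=O(h^3R^3)<\kappa/2\qquad(0\le t\le R).\tag{3}$$

Define the affine objectives
$$f:=y^0+ht\,e+\big(\lambda t+\kappa(u-\tfrac12)\big)d.$$
All images are within $O(hR)$ of $y^0$. For large $c$, they are positive and lie in the neighborhood considered above. By (3), the coefficient of $d$ is smaller than $\varphi(ht)$ if $u=2t^2$, and larger if $u\ge2t^2+1$.

Hence the optimal value is below $s(y^0)$ if the Subset Sum instance is solvable, and above $s(y^0)$ otherwise. One call finds an optimal image, and another compares it with $y^0$. ∎

Lemma 2.4, Proposition 3.2, and Theorem 4.4 together give:

**Corollary 4.5.** *Suppose that $\mathsf P\ne\mathsf{NP}$. Let $s$ be a comparable scalarizing function of class $C^3$ with nowhere vanishing gradient. Then $s$ can be optimized in polynomial time over totally unimodular programs if and only if $s$ is flat.*

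**Example 4.6.** The product $y_1\cdots y_p$ for minimization is quasiconcave and curved. So is $-\|y\|_q$ with $1<q<\infty$ for maximization. Both are easy over spanning trees and NP-hard over flows. Smoothness cannot be dropped from Corollary 4.5: the minimum of two weighted sums is easy to optimize and need not be flat.

## 5 Approximability of General Scalarizing Functions

In this section, we show that Proposition 3.3 is optimal for every scalarizing function.

### 5.1 Images and Their Convex Hulls

A *separator instance* consists of a finite set $V$, a rational probability distribution $\mu$ on $V$, and a symmetric rational probability distribution $\nu$ on $V\times V$. For $A\subseteq V$, let $\operatorname{cut}(A)$ be the probability that exactly one member of a $\nu$-random pair lies in $A$.

**Assumption 5.1.** For every $C\ge1$, there are rational constants $b\in(0,1/2]$ and $\varepsilon>0$ such that no polynomial-time algorithm distinguishes the following cases:

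- **(Y)** Some $A$ with $b\le\mu(A)\le1-b$ has $\operatorname{cut}(A)\le b\varepsilon$.
- **(N)** Every $A$ has $\operatorname{cut}(A)\ge C\varepsilon\,\mu(A)(1-\mu(A))-b\varepsilon$.

There are two independent sources for this assumption.

First, under the Small-Set Expansion Hypothesis, Raghavendra et al. (2012, Theorem 3.5; see also Remark 3.4) prove NP-hardness of the following gap for small $\varepsilon$. Either some set of measure $1/2$ has cut $O(\varepsilon)$, or every set whose measure is bounded away from $0$ and $1$ by a prescribed constant has cut $\Omega(\sqrt\varepsilon)$. If $\mathsf P\ne\mathsf{NP}$, this gives the assumption with $b=1/2$.

Second, Bonnet (2026, Lemma 3) extracts an unconditional NP-hardness result from the reduction of OpenAI (2026). For an arbitrarily large constant $h$ and uniform $\mu$, either a balanced cut has weight at most $1$, or every cut has weight at least $h\mu(A)(1-\mu(A))$. The total edge weight is bounded in terms of $h$. Padding with loops and normalizing gives the assumption from $\mathsf P\ne\mathsf{NP}$ alone. Since these two works are recent preprints, we keep the assumption explicit.

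The following lemma is a variant of the layered-graph results discussed in Section 1.1. We prove it in the appendix.

**Lemma 5.2.** *For every integer $m\ge1$ and every $0<\delta<1/2$, there is a constant $C$ with the following property. For fixed $b,\varepsilon$, a separator instance can be transformed in polynomial time into a rational probability space $(W,\pi)$ and a digraph on $W\times\{1,\dots,m\}$. For a closed set $U$, write $U_j=\{w:(w,j)\in U\}$. Then $U_1\subseteq\dots\subseteq U_m$, and:*

1. *In case (Y), for all $0\le a_1\le\dots\le a_m\le1$, some closed set satisfies $|\pi(U_j)-a_j|\le\delta$ for every $j$.*
2. *In case (N), for every closed set and every $j<m$, the inequality $\pi(U_j)\ge\delta$ implies $\pi(U_{j+1})>1-\delta$.*

The next theorem locates the image up to a small error in every direction. This is why it applies to all objective decompositions. Distances refer to the maximum norm.

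**Theorem 5.3.** *Let $K\subseteq\mathbb R^p_>$ be a polygonal path with rational corners, and let $\eta>0$. For a suitable $C$ and any fixed $b,\varepsilon$, a separator instance can be transformed in polynomial time into a closure instance with $f(X)\subseteq\operatorname{conv}K$ such that:*

1. *In case (Y), every point of $\operatorname{conv}K$ is within distance $\eta$ of $f(X)$.*
2. *In case (N), every point of $f(X)$ is within distance $\eta$ of $K$.*

*Proof.* Let $q^0,\dots,q^m$ be the corners in order, with $m\ge1$. Define
$$\Phi(a_1,\dots,a_m):=\sum_{j=0}^m(a_{j+1}-a_j)q^j,\qquad a_0:=0,\quad a_{m+1}:=1.$$
This map sends the nondecreasing sequences in $[0,1]^m$ onto $\operatorname{conv}K$. Choose $\delta<1/2$ such that changing each argument by at most $\delta$ changes $\Phi$ by at most $\eta$. Apply Lemma 5.2 and set
$$f(U):=\Phi(\pi(U_1),\dots,\pi(U_m)).$$
This function is affine in the incidence vector of $U$, and it maps closed sets into $\operatorname{conv}K$. Statement 1 follows directly from the lemma.

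In case (N), let $a_j=\pi(U_j)$. If all $a_j<\delta$, round them to $0$, which gives the point $q^m$. Otherwise, let $j$ be the first index with $a_j\ge\delta$. The earlier entries are below $\delta$, and the later ones exceed $1-\delta$. Rounding these entries to $0$ and $1$ gives the point $a_jq^{j-1}+(1-a_j)q^j\in K$. ∎

### 5.2 Tightness of the Quasiconcave Envelope

**Theorem 5.4.** *Suppose that Assumption 5.1 holds. If a polynomial-time algorithm for the closure problem has guarantee $g$ for a scalarizing function $s$, then*
$$g(y)\ge\hat s(y)\qquad\text{for all }y\in\mathbb R^p_>.$$
*In particular, $s$ has an approximation scheme over totally unimodular programs if and only if $s$ is quasiconcave. In that case, it has a fully polynomial one.*

*Proof.* Suppose that $g(y)<\hat s(y)$. Then $y$ is a convex combination of points $q^1,\dots,q^\ell$ with $s(q^j)>g(y)$. Replace each $q^j$ by a nearby rational point that is strictly better in every objective. By continuity, we can retain $s(q^j)>g(y)$. The same convex combination of the new points is a point $z<_\Pi y$.

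Choose a rational $\bar q\in\mathbb R^p_>$ with $q^j\leqq_\Pi\bar q$ for all $j$. Let $K$ be the path
$$q^1,\ \bar q,\ q^2,\ \bar q,\ \dots,\ q^\ell,\ \bar q.$$
By monotonicity, $s>g(y)$ on $K$. Choose a rational $\eta>0$ so small that $s>g(y)$ at all points within distance $\eta$ of $K$, and that $z'\leqq_\Pi y$ for all $z'$ within distance $\eta$ of $z$.

Run the algorithm on the instance from Theorem 5.3. In case (Y), some solution $x'$ has $f(x')\leqq_\Pi y$. The output then contains a solution $x$ with
$$s(f(x))\le g(f(x'))\le g(y),$$
so $f(x)$ has distance greater than $\eta$ from $K$. In case (N), no solution has this property. Distances to the fixed rational path $K$ can be computed in polynomial time. We can thus distinguish the two cases, contrary to Assumption 5.1.

An approximation scheme therefore implies $s((1+\varepsilon)\odot y)\ge\hat s(y)$ for all $\varepsilon>0$. By continuity, $s=\hat s$. The converse is Proposition 3.3. ∎

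**Example 5.5.** Let $\mathrm{MAX}=\emptyset$, and let the scalarizing function $s$ be a norm. Then its envelope is the weighted sum
$$\hat s(y)=\ell(y):=\sum_is(e^i)y_i.$$
Indeed, $s\le\ell$ by the triangle inequality, and $\ell$ is linear, so $\hat s\le\ell$. Conversely, $y$ is a convex combination of the points $\ell(y)e^i/s(e^i)$, each of norm $\ell(y)$. Moving them slightly toward $y$ makes them positive.

The threshold for approximating the $q$-norm over totally unimodular programs is therefore $p^{1-1/q}$. Helfrich et al. (2023) show that exact optima of weighted $q$-norms give approximation quality $p^{1/q}$. The product of these two factors is $p$ for every $q$.

**Example 5.6.** Let $\mathrm{MIN}=\emptyset$. The transformed weighted sum of Helfrich et al. is $s(y)=\sum_iw_i/y_i$. Every $y$ is a convex combination of points arbitrarily close to the coordinate axes, where $s$ is arbitrarily large. Hence $\hat s\equiv\infty$, and no polynomial-time guarantee is finite at even one point.

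## 6 Consequences for Approximation Sets

We now return to the question of Helfrich et al. Let $\alpha^*=p$ if $\mathrm{MAX}=\emptyset$, and let $\alpha^*=\infty$ otherwise. This is the approximation quality of the weighted sum scalarization.

**Lemma 6.1.** *For $1\le\alpha<\alpha^*$, there are a finite set $Q\subseteq\mathbb R^p_>$ and a point $z\in\operatorname{conv}Q$ such that $z<_\Pi\mathbf 1$, but no $q\in Q$ satisfies $q\leqq_\Pi\alpha\odot\mathbf 1$.*

*Proof.* If $\mathrm{MAX}=\emptyset$, take the points $\alpha e^i+\kappa\mathbf 1$ with $0<\kappa<1-\alpha/p$, and let $z$ be their average.

Otherwise, assume that $1\in\mathrm{MAX}$. Let $Q=\{q,q'\}$, where $(q_1,q'_1)=(1/(2\alpha),\,8\alpha)$ and, for $i\ge2$,
$$(q_i,q'_i)=\begin{cases}(1/4,\ 2\alpha),&i\in\mathrm{MIN},\\(2,\ 1/(2\alpha)),&i\in\mathrm{MAX}.\end{cases}$$
The point $q$ violates the inequality in the first objective, and $q'$ violates it in the second. The point $z=(1-\frac1{4\alpha})q+\frac1{4\alpha}q'$ has $z_i<3/4$ for $i\in\mathrm{MIN}$ and $z_i>3/2$ for $i\in\mathrm{MAX}$. ∎

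**Theorem 6.2.** *Let $1\le\alpha<\alpha^*$.*

1. *Let $S$ be a scalarization such that the $S$-supported solutions form an $\alpha$-approximation set in every instance. Then $S$ contains a function that is not quasiconcave. Optimizing this function is NP-hard in the unconstrained, shortest path, and spanning tree problems.*
2. *Under Assumption 5.1, no polynomial-time algorithm of any kind computes $\alpha$-approximation sets for the closure problem.*

*Proof.* Take $Q$ and $z$ from Lemma 6.1.

1. Consider the instance with $X=Q\cup\{\mathbf 1\}$ and $f$ the identity. The solution $\mathbf 1$ is $\alpha$-approximated only by itself, so it is optimal for some $s\in S$. Hence
$$s(z)<s(\mathbf 1)\le\min_{q\in Q}s(q),$$
and $s$ is not quasiconcave. Apply Theorem 4.1 and the remark after it.

2. Let $s(y)=\max_iy_i^{d_i}$. An algorithm for $\alpha$-approximation sets has guarantee $\alpha s$ for $s$. However,
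$$\hat s(\mathbf 1)\ge\hat s(z)\ge\min_{q\in Q}s(q)>\alpha=\alpha s(\mathbf 1),$$
which contradicts Theorem 5.4. ∎

## 7 Discussion and Conclusion

Minimization and maximization problems can be approximated equally well by scalarizations if running time is ignored. Our results show that this symmetry ends once running time counts. A tractable scalarizing function must be quasiconcave, and a quasiconcave function never selects a point that is strictly dominated by a convex combination of other images. Missing such points costs at most a factor of $p$ for minimization. With a maximization objective, the loss is unbounded.

These are worst-case statements. They are compatible with the known approximation schemes for shortest paths and spanning trees, and with good practical performance of nonlinear scalarizations. The reductions in Section 4 use large numbers. This is unavoidable in the unconstrained problem, whose image can be enumerated in pseudopolynomial time.

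Two questions remain open. The first is the exact complexity, over totally unimodular programs, of nonsmooth quasiconcave functions that are neither flat nor curved. The second concerns NP-hard weighted sum problems: for which natural minimization problems with approximation threshold $\sigma$ is the resulting quality $\sigma p$ best possible?

## Appendix A: Construction of the Layered Graph

We represent nodes by words whose letters carry one or two vertices, and we order the words by a score. This idea is due to Jansen and Ohnesorge (2027). We give a full proof because we need arbitrary layer proportions and the additive error allowed in case (N).

We use two standard facts. A binomial variable with standard deviation $\sigma$ takes each value with probability at most $1/\sigma$. The Efron–Stein inequality states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$, where $F^{(i)}$ is obtained by resampling the $i$-th variable.

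*Proof of Lemma 5.2.* Choose integers $L\ge(4(m+2/\delta)/\delta)^2$ and $C>4(4m+2)L/\delta$. Given $b$ and $\varepsilon$, choose an integer $h>4/(b\varepsilon\delta)$, and set
$$N=\lceil Lh^2/b\rceil,\qquad\kappa=\frac{h}{b\varepsilon N}.$$
Then $Lh^2\le bN\le2Lh^2$ and $\kappa\le1/2$.

**Construction.** There are two kinds of letters. Each letter has a support $S_j\subseteq V$ in layer $j$.

- A *vertex letter* $v\in V$ has probability $(1-\kappa)\mu(v)$. Its support is always $\{v\}$.
- An *edge letter* $(u,v,r)$ with $r\in\{1,\dots,m\}$ has probability $\kappa\nu(u,v)/m$. Its support is $\{u\}$ for $j\le r$ and $\{u,v\}$ for $j>r$.

Let $W$ be the set of words of length $N$, with the product distribution $\pi$. It has polynomial size because $N$ is constant. Add an arc from $(w,j)$ to $(w',j+1)$ if $S_j(w_i)\subseteq S_{j+1}(w'_i)$ for all but at most $h$ positions $i$. This holds for $w'=w$, so the layers of a closed set are nested.

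**Case (Y).** Let $Z_j(w)$ count the positions at which $S_j(w_i)$ meets $A$. Then $Z_1\le\dots\le Z_m$, and $Z_{j+1}(w')\ge Z_j(w)-h$ along every arc.

The variable $Z_1$ is binomial with success probability in $[b/2,1-b/2]$. Its variance is at least $bN/4\ge Lh^2/4$, so each value has probability at most $2/(h\sqrt L)$. Moreover,
$$\mathbb E(Z_m-Z_1)\le N\kappa\operatorname{cut}(A)\le h.$$
By Markov's inequality, $Z_m-Z_1>2h/\delta$ has probability at most $\delta/2$.

Let $\theta_j$ be the least nonnegative integer with $\pi(Z_1\ge\theta_j)\le a_j$, and set
$$U_j:=\{w:Z_j(w)\ge\theta_j-jh\}.$$
The numbers $\theta_j$ are nonincreasing, so these layers form a closed set. Since $U_j\supseteq\{Z_1\ge\theta_j\}$, we have $\pi(U_j)\ge a_j-2/(h\sqrt L)\ge a_j-\delta$. In the other direction,
$$\pi(U_j)\le\pi\big(Z_1\ge\theta_j-(m+2/\delta)h\big)+\frac\delta2\le a_j+\frac{2(m+2/\delta)}{\sqrt L}+\frac\delta2\le a_j+\delta.$$

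**Case (N).** Suppose that a closed set has $\pi(U_j)\ge\delta$ and $\pi(U_{j+1})\le1-\delta$. For a tuple $B=(B_1,\dots,B_N)$ of subsets of $V$, define
$$F(B):=\max\Big\{0,\ 1-\frac1h\min_{w\in U_j}\big|\{i:S_j(w_i)\not\subseteq B_i\}\big|\Big\}.$$
This function is nondecreasing in each $B_i$. Changing one $B_i$ changes it by at most $1/h$.

For $\tau\in[0,1]$, draw $w\sim\pi$. Independently for each $i$, let $B_i=S_{j+1}(w_i)$ with probability $\tau$, and $B_i=S_j(w_i)$ otherwise. If $w\in U_j$, then $F(B)=1$. If $w\notin U_{j+1}$, then $F(B)=0$, because $U$ is closed. Both events have probability at least $\delta$, so
$$\operatorname{Var}F(B)\ge\delta/2\qquad\text{for every }\tau.\tag{4}$$

Let $F_i(v)$ be the value of $F$ after replacing $B_i$ by $\{v\}$. It is a random function on $V$ that depends only on the other positions. Define
$$I_\nu:=\sum_i\mathbb E\,\mathbb E_{(u,v)\sim\nu}|F_i(u)-F_i(v)|.$$
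Define $I_\mu$ in the same way, with $u$ and $v$ drawn independently from $\mu$.

Only edge letters with $r=j$ are affected by $\tau$. Enlarging $\{u\}$ to $\{u,v\}$ at position $i$ increases $F$ by at least $\max\{0,F_i(v)-F_i(u)\}$. The product rule and the symmetry of $\nu$ therefore give
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb EF(B)\ge\frac{\kappa}{2m}I_\nu.$$
Since $0\le\mathbb EF(B)\le1$, the derivative is at most $1$ for some $\tau$. Fix this $\tau$. Then $I_\nu\le2m/\kappa=2mb\varepsilon N/h$.

Each $F_i$ takes values in an interval of length $1/h$. Apply (N) to the sets $\{v:F_i(v)>z\}$ and integrate over $z$ in this interval. Taking expectations and summing over $i$ yields
$$I_\nu\ge\frac{C\varepsilon}2I_\mu-\frac{b\varepsilon N}h,\qquad\text{and hence}\qquad I_\mu\le\frac{(4m+2)bN}{Ch}.$$

Now apply the Efron–Stein inequality to the $N$ independent positions. If both the old and the resampled letter at position $i$ are vertex letters $u$ and $v$, the squared change is at most $|F_i(u)-F_i(v)|/h$. The remaining cases have probability at most $2\kappa$, and the squared change is at most $1/h^2$. Thus
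$$\operatorname{Var}F(B)\le\frac{I_\mu}{2h}+\frac{\kappa N}{h^2}\le\frac{(4m+2)L}C+\frac1{b\varepsilon h}<\frac\delta2,$$
which contradicts (4). ∎
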